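# Characteristic Kernels on Anisotropic Tail Classes: A Logarithmic Integral for Regular Weights on $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation-invariant kernel on $\mathbb{R}^d$ embeds all probability measures injectively if and only if its spectrum is the whole space. For compactly supported measures, a spectrum with non-empty interior is enough. On the real line, the passage from one rule to the other is governed by the logarithmic integral $\int W(s)s^{-2}\,ds$, where $e^{-cW}$ describes the tails of the measures.

We find the exact range of both rules in every dimension, for tails that may depend on direction and on scale. The weight $W$ is assumed to be $C^2$, to grow at most linearly, and to satisfy two derivative bounds. The constant $c>0$ is left free. From $W$ we form an explicit function $\rho$. Full spectral support remains necessary if and only if $\rho I$ is dominated by the Hessian of a Lipschitz function. A non-empty interior remains sufficient if and only if a normalized family of functions with Hessian at least $-\rho I$ is unbounded at every non-zero point. For this class of weights, these are necessary and sufficient forms of the Beurling–Malliavin multiplier theorem and of the spectral gap theorem in several variables. For $d\geq2$, neither condition reduces to the classical test along lines.

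## 1 Introduction

Two probability measures can be compared through the distance between their mean elements in a reproducing kernel Hilbert space (RKHS). This distance, the maximum mean discrepancy (MMD), underlies kernel tests of homogeneity and independence [6]. Such a test can be consistent on a class $\mathfrak{D}$ only if the embedding is injective on $\mathfrak{D}$, in which case the kernel is called *characteristic* to $\mathfrak{D}$.

Sriperumbudur *et al.* [13] proved two results about translation-invariant kernels on $\mathbb{R}^d$. When $\mathfrak{D}$ contains all probability measures, the spectrum of the kernel must be all of $\mathbb{R}^d$. When the measures are compactly supported, any spectrum with non-empty interior will do (an integrability hypothesis in this statement was removed in [14]). They asked how the admissible kernels depend on $\mathfrak{D}$ in general. Later work related injectivity on a class to density properties of the RKHS [12], studied compactly supported measures through uniqueness sets of entire functions [15], and considered the separation of one target from all other measures [2].

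The natural classes between the two extremes are defined by tail conditions $\int e^{cW}dP<\infty$. For $d=1$ and regular $W$, classical Fourier analysis settles the matter. If $\int W(s)(1+s^2)^{-1}ds$ converges, the Beurling–Malliavin theorem [3] provides band-limited functions of size $e^{-W}$, so every hole in the spectrum destroys injectivity. If it diverges, the gap theorems of Levinson, Beurling and de Branges [11] show that one interval of frequencies determines the measure.

In higher dimensions the known conditions are mostly sufficient ones. De Jeu [5] obtains determinacy from quasi-analyticity along a basis of directions. Han and Schlag [7] construct band-limited multipliers from one-dimensional ones. The closest result is Cohen's Beurling–Malliavin theorem [4], which applies to smooth weights when the supremum over directions of certain line averages has a finite logarithmic integral. We know of no earlier real-variable condition that is necessary and sufficient for a general class of anisotropic weights, in either problem.

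In this paper we give such conditions for the weights described in §3. In §4 we restate the logarithmic integral as a pair of Hessian inequalities, which make sense in any dimension. In §5 we prove that the first holds exactly when full spectral support is necessary (Theorem 11), and the second exactly when a non-empty interior is sufficient (Theorem 12). Both proofs use a change of variables that carries plurisubharmonic functions on $\mathbb{C}^d$ to semiconvex functions on $\mathbb{R}^d$, and back. In §6 we show that integrals along lines give the wrong answer to both questions. For instance, the logarithmic integral can diverge on every line although no band-limited kernel is characteristic. Appendix A states the standard facts we use, and Appendix B constructs the change of variables.

Three ingredients are borrowed. The Poisson extension along real lines, the formula for its Levi form, and the passage from plurisubharmonic functions to multipliers by Hörmander's theorem are taken from [4]. The approximation argument in Theorem 12 follows the $\bar\partial$ method of Hörmander and Wermer [10]. The use of majorants to disprove density is classical [11].

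## 2 Notation

We write $\hat\sigma(\omega)=\int e^{-i\omega\cdot x}d\sigma(x)$. The *spectrum* of a function or measure is the support of its Fourier transform. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $W$.

For a continuous function $\varrho$, the inequality $D^2F\geq\varrho I$ is meant in the sense of distributions on $\mathbb{R}^d\setminus\{0\}$. A $C^2$ function $\varphi$ *touches* $F$ at a point if $\varphi\geq F$ nearby, with equality at the point.

For $z=x+iy$ in $\Omega:=\mathbb{C}^d\setminus\mathbb{R}^d$ we put
$$h=|y|,\qquad \theta=y/h,\qquad r=|z|,\qquad a=x-(x\cdot\theta)\theta,\qquad \beta=|a|^2/r^2 .$$
The dot product is bilinear. For $v\in\mathbb{C}^d$, $\nabla_vu(z)$ and $\Delta_vu(z)$ are the gradient and the Laplacian of $\lambda\mapsto u(z+\lambda v)$ at $\lambda=0\in\mathbb{C}=\mathbb{R}^2$. A smooth $u$ is plurisubharmonic (psh) when $\Delta_vu\geq0$ for all $v$. Appendix A explains such inequalities for non-smooth $u$.

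## 3 Maximum Mean Discrepancy on Tail Classes

*Assumption A-1. $k(x,y)=\psi(x-y)$, where $\psi$ is real, continuous and positive definite on $\mathbb{R}^d$.*

Every kernel below satisfies (A-1). By Bochner's theorem $\psi=\hat\Lambda$ for a finite symmetric measure $\Lambda\geq0$, and we call $\operatorname{supp}(\Lambda)$ the spectrum of $k$. The MMD is given by [14, Corollary 4]
$$\gamma_k^2(P,Q)=\int|\hat P-\hat Q|^2\,d\Lambda .$$

*Assumption A-2. $W\in C^2(\mathbb{R}^d)$ is nonnegative and vanishes on the unit ball. For some $p>2$ and $L<\infty$,*
$$W(x)\leq L|x|,\qquad |\nabla W(x)|\leq L\Big(\frac{W(x)}{|x|}\Big)^{1-1/p},\qquad |D^2W(x)|\leq\frac{L}{|x|}.$$

The condition weakens as $p$ decreases, so we take $p\leq4$. Such a $W$ is Lipschitz, with a constant that we denote by $L_1$. Examples are $W(e^t\theta)=e^tA(\theta,t)^4$, where $A$ is any function on $S^{d-1}\times\mathbb{R}$ that vanishes for $t\leq0$ and has bounded derivatives of order at most two. The tails may therefore be exponential in some directions and unrestricted in others, and these directions may change with the scale.

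**Definition 1** (Tail class)**.** *$\mathfrak{D}_W$ is the set of Borel probability measures $P$ on $\mathbb{R}^d$ such that $\int e^{cW}dP<\infty$ for some $c>0$.*

**Lemma 2.** *A kernel fails to be characteristic to $\mathfrak{D}_W$ if and only if there is a real measure $\sigma\neq0$ with $\hat\sigma=0$ on $\operatorname{supp}(\Lambda)\cup\{0\}$ and $\int e^{cW}d|\sigma|<\infty$ for some $c>0$.*

*Proof.* By continuity, $\gamma_k(P,Q)=0$ means that $\hat P=\hat Q$ on $\operatorname{supp}(\Lambda)$. Given such $P\neq Q$, take $\sigma=P-Q$. Given $\sigma$, its positive and negative parts have equal mass, and we normalize them. □

We ask two questions.

1. For which $W$ must a kernel that is characteristic to $\mathfrak{D}_W$ have $\operatorname{supp}(\Lambda)=\mathbb{R}^d$?
2. For which $W$ is it enough that $\operatorname{supp}(\Lambda)$ have non-empty interior?

## 4 A New Formulation of the Logarithmic Integral

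For $\theta\in S^{d-1}$ and $\eta\in\mathbb{R}^d\setminus\{0\}$, define
$$\mathcal{I}(\theta)=\int_{\mathbb{R}}\frac{W(s\theta)}{s^2}\,ds,\qquad \rho(\eta)=\frac{W\big(\eta/\sqrt{|\eta|}\big)+W\big(-\eta/\sqrt{|\eta|}\big)}{|\eta|^{3/2}}. \tag{1}$$
Then $\int_0^\infty\rho(s\theta)\,ds=2\mathcal{I}(\theta)$. On the line, the logarithmic integral therefore converges exactly when $\rho$ is dominated by the second derivative of a Lipschitz function. This is the formulation that extends to $\mathbb{R}^d$.

**Definition 3.** *$W$ is of **convergence type** if there is a Lipschitz function $F$ on $\mathbb{R}^d$ with*
$$D^2F\geq\rho I .$$
*$W$ is of **divergence type** if $\sup_{F\in\mathcal{F}}F(\eta)=\infty$ for every $\eta\neq0$, where*
$$\mathcal{F}=\Big\{F\in C(\mathbb{R}^d):\ F(0)=0,\ \ \limsup_{\eta\to\infty}\frac{F(\eta)}{|\eta|}\leq1,\ \ D^2F\geq-\rho I\Big\}.$$

The proofs use a radial average of $\rho$. Write $\eta=e^{2t}\theta$ and put
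$$w(\theta,t)=e^{-t}\big(W(e^t\theta)+W(-e^t\theta)\big),\qquad \bar w(\theta,t)=\int_{t-6}^{t+6}w(\theta,t')\,dt' .$$
Then $\rho=w/|\eta|$ and $\mathcal{I}(\theta)=\int w\,dt$. We set $\bar\rho=\bar w/|\eta|$. By (A-2),
$$w\lesssim1,\qquad |\nabla_\theta w|\lesssim\sqrt w,\qquad|\nabla_\theta^2w|\lesssim1. \tag{2}$$
If $F=|\eta|\,g(\theta,t)$ and $e=e_0\theta+e_\perp$ with $e_\perp\perp\theta$, then
$$|\eta|\,D^2F(e,e)=\tfrac14(g_{tt}+2g_t)e_0^2+e_0\,e_\perp\!\cdot\nabla_\theta g_t+\nabla^2_\theta g(e_\perp,e_\perp)+(g+\tfrac12g_t)|e_\perp|^2. \tag{3}$$
In particular, adding $K|\eta|$ to $F$ adds $K|e_\perp|^2$ to (3).

**Lemma 4.** *There are Lipschitz functions $G_1,G_2$ vanishing at $0$ such that $D^2G_1\geq(c\bar\rho-\rho)I$ and $D^2G_2\geq(\rho-C\bar\rho)I$.*

*Proof.* Choose a probability density $\nu$ on $[-6,6]$, constant and positive on each half, with $\int e^{-2t}\nu(t)\,dt=1$. Since $\nu-\delta_0$ annihilates $1$ and $e^{-2t}$, the equation $j''-2j'=\nu-\delta_0$ has a Lipschitz solution supported in $[-6,6]$. Put $g(\theta,t)=\int w(\theta,t+t')j(t')\,dt'$. Then
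$$g_{tt}+2g_t=w_\nu-w,\qquad w_\nu:=\int w(\theta,t+t')\nu(t')\,dt'\asymp\bar w .$$
By (2), $|\nabla_\theta g_t|\lesssim\sqrt{w_\nu}$. The mixed term in (3) is thus at most $\frac18w_\nu e_0^2+C|e_\perp|^2$ in absolute value, and the last two terms are $O(|e_\perp|^2)$. Take $G_1=|\eta|(K+4g)$ and $G_2=|\eta|(K-4g)$ with $K$ large. □

**Lemma 5.** *Let $F_0:\mathbb{R}^d\setminus\{0\}\to\mathbb{R}$ be upper semicontinuous, let $A>0$ exceed $\limsup_{\eta\to\infty}F_0/|\eta|$, and put*
$$F(\eta)=\max\Big\{A|\eta|,\ \sup_{\lambda\geq1}F_0(\lambda\eta)/\lambda\Big\}.$$
*Suppose that $D^2\varphi(\eta)\geq-C_0\bar\rho(\eta)I$ whenever $\varphi$ touches $F_0$ at a point $\eta$ where $F_0=F$. Then $D^2(F+C_1|\eta|)\geq-C_0\bar\rho I$, where $C_1=C_0\sup\bar w$.*

*Proof.* Locally only a compact range of $\lambda$ matters, so $F$ is upper semicontinuous. Let $\varphi$ touch $F$ at $\eta_0$. By (P3) of Appendix A, it suffices to show that at $\eta_0$
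$$D^2\varphi(e,e)\geq-C_0\bar\rho|e|^2-C_1|e_\perp|^2/|\eta_0| .$$
If $F(\eta_0)=A|\eta_0|$, then $\varphi$ touches a convex function and this is clear. Otherwise the supremum is attained at some $\lambda_0$, and $F_0=F$ at $\eta_1=\lambda_0\eta_0$. If $\lambda_0=1$, the hypothesis applies to $\varphi$.

Let $\lambda_0>1$. For any affine $\ell$ with $\ell(\eta_1)=\lambda_0$, the function $\ell\,\varphi(\eta/\ell)$ touches $F_0$ at $\eta_1$. Its second derivative there in a direction $e'$ is $\lambda_0^{-1}D^2\varphi(\eta_0)(e,e)$, with $e=e'-(\nabla\ell\cdot e')\eta_0$. Every $e$ with $e_\perp\neq0$ arises from $e'=e_\perp$ and a suitable $\ell$. Hence
$$D^2\varphi(e,e)\geq-C_0\lambda_0\bar\rho(\eta_1)|e_\perp|^2\geq-C_1|e_\perp|^2/|\eta_0| .$$
Finally, $\varphi(s\eta_0)\geq s\varphi(\eta_0)$ for $s$ near $1$, which handles $e_\perp=0$. □

**Corollary 6.** *Let $W$ be of divergence type. There are constants $A,C$ such that for all $M,R\geq1$ there is a locally Lipschitz $F\geq0$ with the following properties.*

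*(i) $D^2F\geq-C\bar\rho I$, and $0\leq F-\eta\cdot\nabla F\leq C|\eta|$ a.e. on every ray.*

*(ii) $F$ is positively homogeneous for $|\eta|\leq e^{-12}$, and $F=A|\eta|$ outside a bounded set.*

*(iii) $F\geq M|\eta|$ for $|\eta|\leq R$.*

*Proof.* The family $\mathcal{F}$ is closed under finite maxima. By compactness, some $F_0\in\mathcal{F}+G_2$ satisfies $F_0\geq MR$ on the sphere $|\eta|=R$. It also satisfies $D^2F_0\geq-C\bar\rho I$. Apply Lemma 5 and call the resulting function, including the term $C_1|\eta|$, $F$.

Put $f(s)=F(s\theta)$. By construction $f(s)/s$ is nonincreasing, which gives (iii), and it equals a fixed constant for large $s$. For $|\eta|\leq e^{-12}$ we have $\bar\rho=0$. There $F_0$ is convex on rays and vanishes at $0$, so $F_0/|\eta|$ is bounded above and $f(0+)=0$. Since $f$ is also convex there, it is linear there. Lastly $(f-sf')'=-sf''\leq C$, which gives (i). □

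The next result relates Definition 3 to integrals along lines. It also gives a class of weights for which the definition is easy to check.

**Proposition 7.** *If $W$ is of convergence type, then $\sup_\theta\mathcal{I}(\theta)<\infty$. If $W$ is of divergence type, then $\mathcal{I}(\theta)=\infty$ for all $\theta$. Both converses hold if, for some $K$, all the functions*
$$y\mapsto|y|\Big(K+\int_{t_0}^{t_1}w(y/|y|,t)\,dt\Big),\qquad t_0<t_1,$$
*are convex. This is the case when $d=1$ or $W$ is radial.*

*Proof.* The first two claims follow by restricting the inequalities of Definition 3 to a ray.

For the first converse, put $J(\theta,t)=\int_{-\infty}^tw$ and $g=\int_0^\infty J(\theta,t-t')e^{-t'}dt'$. Then $g$ is bounded, $g_t\geq0$, $g_{tt}+2g_t=w+g_t$, and $|\nabla_\theta g_t|\lesssim\sqrt{g_t}$. The hypothesis bounds the last two terms of (3) from below. So $F=|\eta|(K'+4g)$ satisfies $D^2F\geq\rho I$ for large $K'$. It is Lipschitz, being locally convex and $O(|\eta|)$.

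For the second converse, put $w_n=w\mathbb{1}_{\{t\leq n\}}$, $J=\int_t^\infty w_n$ and $g=3\int_0^\infty J(\theta,t-t')e^{-3t'}dt'$. Now $-C\leq g_t\leq0$, $g_{tt}+2g_t=-3w_n+|g_t|$, and $|\nabla_\theta g_t|\lesssim\sqrt{|g_t|}$. By (3), $|\eta|(1+g/K')\in\mathcal{F}$ for a $K'$ independent of $n$. Moreover $g\geq\int_t^nw\to\infty$ as $n\to\infty$. □

## 5 Characteristic Kernels & Main Theorems

The link between Definition 3 and Fourier analysis is a map $\eta:\Omega\to\mathbb{R}^d$. On a complex line $\{\zeta\theta\}$ through the origin, it is the quotient of the harmonic functions $\operatorname{Im}(\zeta\theta)$ and $\operatorname{Im}(-1/\zeta)$, and so equals $|\zeta|^2\theta$. This accounts for the square root in (1). The following proposition is proved in Appendix B.

**Proposition 8.** *Assume (A-2). There are $\beta_0>0$, a smooth function $m>0$ on $\Omega$, and continuous functions $\Psi,\Phi^+,\Phi^-$ on $\mathbb{C}^d$ with the following properties, where*
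$$\eta(z)=y/m(z),\qquad \mathcal{G}_v=m\,|\nabla_v\eta|^2 .$$

*(a) $\Psi=h\,\Psi_0(\beta)$ is $C^2$ and psh on $\Omega$, and $1\leq\Psi_0(\beta)\leq\Psi_0(0)-\beta$.*

*(b) $r^2/2\leq|\eta|\leq2r^2$, $\eta(ir\theta)=r^2\theta$, and $|\eta|\,|\Delta_vm|\lesssim\Delta_v\Psi$. On $\{\beta<\beta_0\}$, $m$ is the imaginary part of a holomorphic function, and $\nabla_v\eta\neq0$ for $v=\theta$.*

*(c) $|\Phi^\pm(z)\mp W(x)|\lesssim h$, and on $\Omega$*
$$\Delta_v\Phi^+\geq c\bar\rho(\eta)\,\mathcal{G}_v-C\Delta_v\Psi,\qquad \Delta_v\Phi^-\geq-C\bar\rho(\eta)\,\mathcal{G}_v-C\Delta_v\Psi .$$

*(d) For every $R$ there is a bounded continuous $\Phi_R^+\geq0$ that satisfies the inequality for $\Delta_v\Phi^+$ on $\Omega\cap\{r<R\}$, and $\Delta_v\Phi^+_R\geq-C\Delta_v\Psi$ on $\Omega$. Moreover $|\Phi_R^+(z)-W^R(x)|\lesssim h$ for a $C$-Lipschitz function $W^R\leq W$. The constants do not depend on $R$.*

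**Lemma 9.** *Let $\varrho$ be continuous on $\mathbb{R}^d\setminus\{0\}$.*

*(i) If $D^2F\geq\varrho I$ and $|F-\eta\cdot\nabla F|\leq C_0|\eta|$, then $\Delta_v\big(mF(\eta)\big)\geq\varrho(\eta)\mathcal{G}_v-CC_0\Delta_v\Psi$ on $\Omega$.*

*(ii) Suppose that $\Delta_vu\geq\varrho(\eta)\mathcal{G}_v$ for all $v$, that $\varphi$ is $C^2$, and that $m\varphi(\eta)$ touches $u$ at a point $z_0$ with $\beta(z_0)<\beta_0$. Then $D^2\varphi\geq\varrho I$ at $\eta(z_0)$.*

*Proof.* Let $\partial_1,\partial_2$ be the two components of $\nabla_v$. Since $y$ is pluriharmonic, a $C^2$ function $F$ satisfies
$$\Delta_v\big(mF(\eta)\big)=m\sum_{j=1}^2D^2F(\partial_j\eta,\partial_j\eta)+(F-\eta\cdot\nabla F)\,\Delta_vm. \tag{4}$$
Part (i) follows from this and Proposition 8(b), after mollifying $F$.

For (ii), write $m=\operatorname{Im}H$ near $z_0$ with $H$ holomorphic, so that $\Delta_vm=0$. The differential of $\eta$ at $z_0$ sends $\lambda v$ to $m^{-1}\operatorname{Im}(\lambda Tv)$, where $Tv=v-dH(v)\,\eta$. The null space of $T$ lies in $\mathbb{C}\theta$, and $T\theta\neq0$ by Proposition 8(b). Hence $T$ is invertible. Given $e\in\mathbb{R}^d$, choose $v$ with $Tv=e$. Then $\partial_1\eta=0$ and $\partial_2\eta=e/m$, and (P1) with (4) gives $D^2\varphi(e,e)\geq\varrho|e|^2$. □

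**Lemma 10.** *Let $\epsilon=\pm1$. Let $u$ be psh on $\mathbb{C}^d$ and not identically $-\infty$ on any $\mathbb{R}^d+iy$. Suppose that $u\leq T|y|+C_u$ on $\mathbb{C}^d$ and $u\leq\epsilon W$ on $\mathbb{R}^d$. Then*
$$u^\sharp(z)=\sup_{x'\in\mathbb{R}^d}\{u(z+x')-L_1|x'|\}$$
*is finite, psh, $L_1$-Lipschitz in $x$, and obeys the same two bounds. With $C$ independent of $u$,*
$$\frac{u^\sharp(z)-\epsilon W(x)}{h}\leq\frac{u^\sharp(2ir\theta)}{2r}+C\qquad(z\in\Omega). \tag{5}$$

*Proof.* The function $u^\sharp$ is an upper semicontinuous supremum of psh functions, and the first assertions follow.

The function $\lambda\mapsto u^\sharp(x+\lambda\theta)$ is subharmonic and bounded above on the strip $0\leq\operatorname{Im}\lambda\leq2r$. Let $\mu$ be the harmonic measure of the strip at $ih$, and put $s=\operatorname{Re}\lambda$. Then $\mu$ is even in $s$, gives mass $h/2r$ to the upper edge, and satisfies $\int s^2d\mu=h(2r-h)\leq2hr$.

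On the upper edge the function is at most $u^\sharp(2ir\theta)+L_1(r+|s|)$. By the Cauchy–Schwarz inequality, this edge contributes at most $\frac{h}{2r}u^\sharp(2ir\theta)+Ch$. The lower edge contributes at most
$$\epsilon W(x)+Ch+\int|W(x+s\theta)+W(x-s\theta)-2W(x)|\,d\mu .$$
If $|x|\geq r/2$, the integrand is $O(s^2/r)$. Otherwise $h\geq r/2$ and the integrand is $O(|s|)$. In both cases the integral is $O(h)$. □

### 5.1 When $\operatorname{supp}(\Lambda)=\mathbb{R}^d$ is necessary

**Theorem 11.** *Let $W$ satisfy (A-2). For kernels satisfying (A-1), the following are equivalent.*

*(a) Every kernel that is characteristic to $\mathfrak{D}_W$ has $\operatorname{supp}(\Lambda)=\mathbb{R}^d$.*

*(b) Some kernel whose spectrum contains the complement of a bounded set is not characteristic to $\mathfrak{D}_W$.*

*(c) For some $c>0$ there is a function $f\neq0$ with compact spectrum and $|f|\leq e^{-cW}$.*

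*(d) $W$ is of convergence type.*

*Proof.* (a)$\Rightarrow$(b) Take a kernel with spectrum $\{|\omega|\geq1\}$.

(b)$\Rightarrow$(c) Lemma 2 gives a measure $\sigma\neq0$ with compact spectrum. Choose $\chi\in C_c^\infty$ with $\chi*\sigma\neq0$. Since $W$ is Lipschitz, a multiple of $\chi*\sigma$ is bounded by $e^{-cW}$.

(c)$\Rightarrow$(d) In this step constants may depend on $f$. By (P5), $u=c^{-1}\log|f|$ satisfies the hypotheses of Lemma 10 with $\epsilon=-1$ and $C_u=0$. Subharmonicity of $\lambda\mapsto u^\sharp(\lambda y)$ on $|\operatorname{Im}\lambda|\leq1$ gives
$$2u^\sharp(0)\leq u^\sharp(iy)+u^\sharp(-iy)+C|y|,$$
so $u^\sharp(iy)\geq-C(1+|y|)$. Put
$$\tilde u=u^\sharp+\Phi^++K\Psi-1,\qquad F_0(\eta)=\sup\{\tilde u(z)/m(z):\eta(z)=\eta\}.$$
Note that $\tilde u/m=|\eta|\,\tilde u/h$. By (5) and Proposition 8, there is $C_2$ independent of $K$ such that
$$\frac{\tilde u(z)}{h}\leq C_2+K\Psi_0(0)-K\beta-\frac1h,\qquad \frac{\tilde u(ir\theta)}{r}\geq-C_2+K\Psi_0(0)\quad(r\geq1).$$
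Since $r^2\asymp|\eta|$, the term $-1/h$ confines the supremum to a compact subset of $\Omega$, locally uniformly in $\eta$. So the supremum is attained and $F_0$ is upper semicontinuous.

Fix $K>2C_2/\beta_0$ so large that $\Delta_v\tilde u\geq c\bar\rho\,\mathcal{G}_v$. For $|\eta|>1$ every maximizer has $\beta<\beta_0$, and $|F_0|\leq C_3|\eta|$. If $\varphi$ touches $F_0$ at such an $\eta$, then $m\varphi(\eta)$ touches $\tilde u$ at a maximizer. Lemma 9(ii) and (P3) now give $D^2F_0\geq c\bar\rho I$ on $|\eta|>1$.

The function $\max\{F_0+(C_3+1)|\eta|,\ 4C_3+2\}$ is constant for $1<|\eta|\leq2$. Extended by this constant, it is convex on $\mathbb{R}^d$ with linear growth, and hence Lipschitz. Its Hessian is at least $c\bar\rho I$ outside a ball. After adding a multiple of $\sqrt{1+|\eta|^2}$, this holds everywhere. Multiplying by a constant and adding $G_2$ proves (d).

(d)$\Rightarrow$(a) By Lemma 4 there is a Lipschitz $F$ with $F(0)=0$ and $D^2F\geq\bar\rho I$. Constants may now depend on $F$. Put
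$$u=A\,mF(\eta)+\Phi^-+K\Psi,$$
where $mF(\eta)=O(h)$ is extended by $0$ to $\mathbb{R}^d$. If $A$ and then $K$ are large, $u$ is psh on $\Omega$ by Lemma 9(i) and Proposition 8(c), and it is psh on $\mathbb{C}^d$ by (P2). Moreover $|u(z)+W(x)|\leq C|y|$.

Let $\varepsilon>0$. By (P4), applied to $2\varepsilon u$, and the mean value inequality, there is an entire $f\neq0$ with
$$|f(z)|\leq(1+|z|)^{3d}e^{-\varepsilon W(x)+\varepsilon C|y|}.$$
Multiply $f$ by a non-zero Schwartz function with spectrum in the ball of radius $\varepsilon$. By (P5), the product $f_1\neq0$ has spectrum in the ball of radius $(C+1)\varepsilon$, and $\int|f_1|e^{\varepsilon W}dx<\infty$.

If $\operatorname{supp}(\Lambda)\neq\mathbb{R}^d$, pick $\omega_0\neq0$ outside it. For small $\varepsilon$, the measure $\sigma=\operatorname{Re}(e^{i\omega_0\cdot x}f_1)\,dx$ has its spectrum in two disjoint balls around $\pm\omega_0$, which avoid $\operatorname{supp}(\Lambda)\cup\{0\}$. It is non-zero, and Lemma 2 shows that $k$ is not characteristic to $\mathfrak{D}_W$. □

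### 5.2 When a non-empty interior is sufficient

**Theorem 12.** *Let $W$ satisfy (A-2). For kernels satisfying (A-1), the following are equivalent.*

*(a) Every kernel whose spectrum has non-empty interior is characteristic to $\mathfrak{D}_W$.*

*(b) Some kernel with compact spectrum is characteristic to $\mathfrak{D}_W$.*

*(c) If a complex measure $\sigma$ satisfies $\int e^{cW}d|\sigma|<\infty$ for some $c>0$, and $\hat\sigma$ vanishes on a ball, then $\sigma=0$.*

*(d) $W$ is of divergence type.*

*Proof.* The implication (c)$\Rightarrow$(a) is Lemma 2, and (a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(d) Suppose that $\sup_{\mathcal{F}}F(\eta_0)<\infty$ for some $\eta_0\neq0$. Fix $T\geq1$, and let $E$ be the space of Schwartz functions with spectrum in the ball of radius $T$. We show that $E$ is not dense in $e^WC_0(\mathbb{R}^d)$, normed by $\|f\|_W=\sup|f|e^{-W}$.

Let $f\in E$ with $\|f\|_W\leq1$. Then $u=T^{-1}\max\{0,\log|f|\}$ satisfies $u\leq|y|+C_f$ on $\mathbb{C}^d$ and $u\leq W$ on $\mathbb{R}^d$. Only constants marked with $f$ will depend on $f$. Put
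$$\tilde u=u^\sharp+\Phi^-+K\Psi-1,\qquad F_0(\eta)=\sup\{\tilde u(z)/m(z):\eta(z)=\eta\}.$$
By (5) and Proposition 8, with $C_2$ independent of $K$,
$$\frac{\tilde u(z)}h\leq\frac{\tilde u(2ir\theta)}{2r}+C_2-K\beta,\qquad \frac{\tilde u(z)}h\leq C_2+K\Psi_0(0)+\frac{C_f}{r}-\frac1h. \tag{6}$$
Fix $K>C_2/\beta_0$ so large that $\Delta_v\tilde u\geq-C\bar\rho\,\mathcal{G}_v$. As before, the supremum is attained and $F_0$ is upper semicontinuous. Form $F$ as in Lemma 5, with $A=C_2+K\Psi_0(0)+1$. By (6), $0\leq F\leq A|\eta|+2C_f\sqrt{|\eta|}$.

Suppose that $F_0(\eta)=F(\eta)$, and let $z$ be a maximizer for $\eta$. Since $|\eta(2ir\theta)|=4r^2>|\eta|$, we have $\tilde u(2ir\theta)/2r\leq\tilde u(z)/h$. Then (6) forces $\beta(z)<\beta_0$. Thus Lemma 9(ii) verifies the hypothesis of Lemma 5, and $D^2(F+C_1|\eta|)\geq-C\bar\rho I$.

By Lemma 4, $c_2\big(c_1(F+C_1|\eta|)+G_1\big)\in\mathcal{F}$ for suitable $c_1,c_2>0$. Hence $F(\eta_0)$ is bounded independently of $f$. So is $u^\sharp(iy_0)$, where $y_0=\eta_0/\sqrt{|\eta_0|}$. Applying this also to $\overline{f(\bar z)}$, we obtain a constant $C'$ with
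$$|f(x\pm iy_0)|\leq C'e^{TL_1|x|}\|f\|_W\qquad(f\in E,\ x\in\mathbb{R}^d).$$
By the maximum principle, $|f(\lambda y_0)e^{-\lambda^2}|\leq C''\|f\|_W$ for $|\operatorname{Im}\lambda|\leq1$. Every function in the closure of $E$ is therefore real analytic on the line $\mathbb{R}y_0$, and $E$ is not dense.

The Hahn–Banach theorem gives a measure $\sigma\neq0$ that annihilates $E$ and has $\int e^Wd|\sigma|<\infty$. Then $\hat\sigma$ vanishes on the ball of radius $T$, and so do the transforms of the real and imaginary parts of $\sigma$. As $T$ is arbitrary, Lemma 2 shows that (b) fails.

(d)$\Rightarrow$(c) Multiplying $\sigma$ by a character, we may assume that $\hat\sigma=0$ on $\{|\omega|<4\delta\}$. Let $\chi\in C_c^\infty$, and let $g_0\neq0$ be a Schwartz function with spectrum in $\{|\omega|\leq\delta\}$. Then $g=g_0\cdot(\chi*\sigma)$ is a Schwartz function, $\hat g=0$ on $\{|\omega|<3\delta\}$, and $ge^{cW}$ decreases rapidly. It suffices to prove that $\int\varphi g\,dx=0$ for every $\varphi\in C_c^\infty$. Indeed, $g_0$ is analytic, so this gives $\chi*\sigma=0$ for every $\chi$.

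Put $\tilde\varphi(z)=(\varphi(x)+iy\cdot\nabla\varphi(x))\chi_0(y)$, where $\chi_0\in C_c^\infty$ equals $1$ near $0$. Then $|\bar\partial\tilde\varphi|\leq C_\varphi|y|$, and $\tilde\varphi$ is supported in some ball $|z|\leq R$ with $R\geq1$.

Given $M$, take $F$ from Corollary 6 with $F\geq M|\eta|$ for $|\eta|\leq2R^2$. Let $N$ be the positively homogeneous function that equals $F$ near $0$. Then $N(y)\geq M|y|$, and Corollary 6(i) gives
$$mF(\eta)\leq N(y)\ \text{ on }\Omega,\qquad mF(\eta)\geq N(y)-C_R|y|\ \text{ for }|z|\leq R,$$
with $C_R$ independent of $M$. Outside some ball $|z|\leq R_M$, the function $mF(\eta)$ equals $A|y|$ and is psh. Put
$$u=mF(\eta)+A_1\Phi^+_{R_M+1}+K\Psi .$$
By Lemma 9(i), Proposition 8(d) and (P2), $u$ is psh on $\mathbb{C}^d$ for constants $A_1,K$ independent of $M$. It satisfies
$$u\leq C|y|+C_M,\qquad u\leq N(y)+A_1W(x)+C|y|,\qquad u\geq N(y)-C_R|y|\ \ (|z|\leq R). \tag{7}$$

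Fix $\varepsilon>0$ with $\varepsilon C\leq\delta$ and $\varepsilon A_1\leq c$. In the rest of the proof, implied constants may depend on $\varphi$ and $\varepsilon$ but not on $M$. Let $B=\{y:N(y)\leq1\}$, which lies in the ball of radius $1/M$. By (P4) there is $q$ with $\bar\partial q=\bar\partial\tilde\varphi$ and
$$\int\frac{|q|^2e^{-2\varepsilon u}}{(1+|z|^2)^2}\lesssim\int|y|^2e^{-2\varepsilon N(y)}dy\leq\frac1{M^2}\int N^2e^{-2\varepsilon N}dy\lesssim\frac{\operatorname{vol}(B)}{M^2}.$$
The last step uses the homogeneity of $N$. Restrict the left side to $y\in B$ and use the second bound in (7). We find $y_M\in B$ with
$$\int|q(x+iy_M)|^2\,\frac{e^{-2cW(x)}}{(1+|x|^2)^2}\,dx\lesssim M^{-2}. \tag{8}$$

The function $f=\tilde\varphi-q$ is entire. The first bound in (7) and the mean value inequality give $|f(z)|\leq C_M'(1+|z|)^2e^{\delta|y|}$. By (P5), $f(\cdot+iy_M)$ has spectrum in $\{|\omega|\leq\delta\}$, so $\int f(x+iy_M)g(x)\,dx=0$.

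Let $M\to\infty$. Then $\tilde\varphi(\cdot+iy_M)\to\varphi$ uniformly, while $\int q(x+iy_M)g(x)\,dx\to0$ by (8). Hence $\int\varphi g\,dx=0$. □

By Proposition 7, the two types exclude each other, and for $d=1$ every weight has one of them. For $d\geq2$ there is a third case. For example, $W=x_1^4/|x|^3$, cut off near the origin, has $\mathcal{I}=\infty$ in one coordinate direction and $\mathcal{I}=0$ in another. Table 1 summarizes the answers to the questions of §3.

| Type of $W$ | $\operatorname{supp}(\Lambda)$ has bounded non-empty complement | $\operatorname{supp}(\Lambda)$ is compact with non-empty interior |
|---|---|---|
| Convergence | Never characteristic | Never characteristic |
| Neither | Always characteristic | Never characteristic |
| Divergence | Always characteristic | Always characteristic |

Table 1: The characteristic property on $\mathfrak{D}_W$ under (A-1) and (A-2), by Theorems 11 and 12.

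## 6 A Limitation of Line Integrals

One might hope to decide both questions by computing $\mathcal{I}(\theta)$ for each $\theta$. The following examples show that, for every $d\geq2$, both converses in Proposition 7 fail without a further hypothesis. Both weights have the form
$$W(e^t\theta)=e^t\sum_n\chi_n(t)^4A_n(\theta)^4 .$$
Here the $A_n$ are smooth and even, with $C^2$ norm at most $1$. The $\chi_n$ are smooth cutoffs of disjoint intervals in $(0,\infty)$, with uniformly bounded derivatives. Thus (A-2) holds with $p=4$.

**Example 13** (Divergence on every line is not enough)**.** Choose disjoint finite symmetric sets $\Theta_n\subset S^{d-1}$, fine enough to have the following property. Every unit vector $\theta$ is a convex combination of points of $\lambda\Theta_n$ within distance $1/2$ of $\theta$, for some $\lambda\in[1,1+2^{-n}]$. Let $A_n$ vanish exactly on $\Theta_n$, and let $\chi_n$ be a cutoff of $[t_n+7,\ t_{n+1}-n-7]$, where $t_1=0$.

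The functions $A_n$ and $A_{n+1}$ have no common zero. If the intervals are long enough, $\mathcal{I}(\theta)=\infty$ for every $\theta$. Since $W$ is Lipschitz, the logarithmic integral then diverges on every affine line.

Suppose that $W$ were of divergence type. Put $s_n=e^{2t_n}$, take $F$ from Corollary 6 with $R=s_1$, and let $\mu_n=\max_\theta F(s_n\theta)/s_n$. For $\theta\in\Theta_n$, the function $f(s)=F(s\theta)$ is convex on $[e^{-2n}s_n,s_{n+1}]$, because $\bar\rho=0$ there. So $f-sf'$ is nonincreasing on this interval, and is at most $Ce^{-2n}s_n$. Integrating $(f/s)'$ gives
$$f(s_n)/s_n\leq\mu_{n+1}+Ce^{-2n}.$$
For every unit vector $\theta$, $F$ is convex on the ball of radius $s_n/2$ around $s_n\theta$. Also, $F/|\eta|$ is nonincreasing on rays. Therefore
$$\mu_n\leq(1+2^{-n})(\mu_{n+1}+Ce^{-2n}).$$
As $\mu_n=A$ for large $n$, this bounds $\mu_1$ independently of $M$, although $\mu_1\geq M$. So $W$ is not of divergence type. By Theorem 12, no kernel with compact spectrum is characteristic to $\mathfrak{D}_W$.

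**Example 14** (Bounded line integrals are not enough)**.** Choose unit vectors $\theta_n$ with $\sum|\theta_{n+1}-\theta_n|<\infty$, and disjoint caps around the points $\pm\theta_n$. Let $A_n$ be supported in the $n$th pair of caps, with $|A_n|$ largest at $\theta_n$. Choose intervals $[t_n+1,t_{n+1}]$ for the $\chi_n$, and scale $A_n$ down, so that $\mathcal{I}(\theta_n)=1$. Then $\mathcal{I}\leq1$ everywhere.

Suppose that $F$ is Lipschitz and $D^2F\geq\rho I$. The slopes $S(\theta,s)=(F(2s\theta)-F(s\theta))/s$ are bounded, and are Lipschitz in $\theta$ uniformly in $s$. With $s_n=e^{2t_n}$,
$$S(\theta_{n+1},s_{n+1})\geq S(\theta_n,s_n)+2-C_F|\theta_{n+1}-\theta_n|.$$
Summing over $n$ gives a contradiction. By Theorem 11, every kernel whose spectrum omits only a bounded set is characteristic to $\mathfrak{D}_W$.

## 7 Concluding Remarks

For tail classes defined by weights satisfying (A-2), we have determined when full spectral support is necessary for an injective embedding, and when one open set of frequencies is sufficient. On the line both answers are given by the logarithmic integral. In higher dimensions they separate into two Hessian inequalities, and these involve the interaction between directions.

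Three restrictions should be noted. The proof uses $p>2$ in (11) below, and we do not know whether Definition 3 remains correct for $p=2$ or for merely Lipschitz weights. The exponent $c$ in Definition 1 is free, and Theorem 11 makes no claim for a prescribed exponent. Finally, the theorems do not classify every individual kernel. They leave open spectra with empty interior when $W$ is of divergence type, and most unbounded spectra with unbounded complement when $W$ is of neither type.

## Appendix A Basics of Plurisubharmonic Functions

Each function to which we apply $\Delta_v$ is locally the sum of a psh function and a $C^2$ function. An inequality $\Delta_vu\geq\mathcal{Q}(z,v)$ is meant in the sense of distributions, for each $v$.

**(P1)** If $\mathcal{Q}$ is a Hermitian form in $v$ that is continuous in $z$, this inequality is preserved under finite maxima. It also holds at $z_0$ for any $C^2$ function that touches $u$ at $z_0$. Both facts follow from the case $\mathcal{Q}=0$ by subtracting a quadratic polynomial locally.

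**(P2)** Let $u$ be continuous on $\mathbb{C}^d$, psh on $\Omega$, and $K$-Lipschitz on $\mathbb{R}^d$. If $u(x+iy)\geq u(x)+K|y|$, then $u$ is psh on $\mathbb{C}^d$. Indeed, $u(x+\lambda v)-u(x)\geq K(|\operatorname{Im}\lambda v|-|\operatorname{Re}\lambda v|)$, and the right side has mean zero on circles centered at $\lambda=0$.

**(P3)** Let $F$ be real valued and upper semicontinuous on an open subset of $\mathbb{R}^d$, and let $\mathcal{M}$ be a continuous field of symmetric matrices. If $D^2\varphi(\eta)\geq\mathcal{M}(\eta)$ whenever $\varphi$ touches $F$ at $\eta$, then $F$ is locally semiconvex and $D^2F\geq\mathcal{M}$. This follows from the case $\mathcal{M}=0$ in [1] by subtracting a quadratic polynomial locally.

**(P4)** [8, Theorems 4.4.2 and 4.4.4] Let $u$ be continuous and psh on $\mathbb{C}^d$. If $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-u}<\infty$, then there is $q$ with $\bar\partial q=g$ and
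$$\int|q|^2e^{-u}(1+|z|^2)^{-2}\leq\int|g|^2e^{-u}.$$
There is also an entire $f\neq0$ with $\int|f|^2e^{-u}(1+|z|^2)^{-3d}<\infty$.

**(P5)** [9, Theorem 7.3.1] An entire function bounded by $C(1+|z|)^ne^{T|y|}$ has spectrum in the ball of radius $T$. Conversely, a bounded function $f$ with spectrum in that ball is entire, and by the Phragmén–Lindelöf principle $|f(z)|\leq\|f\|_\infty e^{T|y|}$.

## Appendix B Lemmas Used in the Proof of Proposition 8

Write $z=\zeta\theta+a$, so that $\operatorname{Im}\zeta=h$ and $r^2=|\zeta|^2+|a|^2$. Write $v=v_0\theta+v_\perp$ with $v_\perp\cdot\theta=0$, and put
$$\alpha=\frac{|v_\perp|^2}{h^2},\qquad\kappa=\frac{|v|^2}{r^2},\qquad b=\beta^{p/2},\qquad\mathcal{E}=h(\alpha+b\kappa).$$
Note that $|v_0|^2/r^2=\kappa+O(\alpha)$ and $\beta^2\leq b\leq\beta$. We abbreviate $\nabla_v$ to $\nabla$. Since $\Delta_vh=h\alpha$,
$$\Delta_v(hg)=h(\mathcal{A}g+\alpha g),\qquad\mathcal{A}g:=\Delta_vg+2\nabla\log h\cdot\nabla g .$$
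The operator $\mathcal{A}$ obeys the same product and chain rules as a Laplacian. If $g$ depends only on $\theta$, then $hg$ is homogeneous of degree one in $y$, so its Hessian annihilates $\theta$. In that case
$$|\mathcal{A}g|\lesssim\|g\|_{C^2}\,\alpha,\qquad|\nabla g|\leq|\nabla_\theta g|\sqrt\alpha. \tag{9}$$

**Lemma 15.** *On $\Omega$,*
$$|\nabla\log r|=\sqrt{(1-\beta)\kappa}+O(\sqrt\alpha),\qquad|\mathcal{A}\log r|\lesssim\kappa+\alpha,\qquad r\mathcal{A}(r^{-1})\leq-\tfrac12\kappa+C\alpha,$$
$$|\nabla\beta|=2\beta\sqrt{(1-\beta)\kappa}+O(\sqrt{\beta\alpha}),\qquad\mathcal{A}\beta=-8\beta^2\kappa+O\big(\alpha+\beta^{3/2}\sqrt{\alpha\kappa}\big). \tag{10}$$

*Proof.* Put $q=a\cdot v_\perp$ and $\mu=\operatorname{Im}(\bar v_0q)$. Then $|q|\leq rh\sqrt{\beta\alpha}$ and $|\mu|\leq r^2h\sqrt{\beta\alpha\kappa}$. The first variations of $h$ and $r^2$ are $\operatorname{Im}(\lambda v_0)$ and $2\operatorname{Re}(\lambda(v_0\bar\zeta+q))$. The gradients of $\operatorname{Im}(\lambda c_1)$ and $\operatorname{Re}(\lambda c_2)$ have inner product $\operatorname{Im}(c_1\bar c_2)$. Hence
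$$|\nabla r^2|=2|v_0\bar\zeta+q|\leq2r^2\sqrt\kappa,\qquad\mathcal{A}r^2=4|v|^2+4|v_0|^2-4\mu/h .$$
The first three claims follow from the chain rule. For the third, $r\mathcal{A}(r^{-1})\leq-4\kappa+3\kappa+O(\alpha+\sqrt{\alpha\kappa})$.

Next, $h|a|^2=|x\wedge y|^2/|y|$. With $\zeta'=\zeta+\lambda v_0$, the value of this function at $z+\lambda v$ is
$$|a|^2\operatorname{Im}\zeta'-2\operatorname{Im}(\overline{\zeta'}\lambda q)+O(|\lambda|^2r^2h\alpha)\qquad(\lambda\to0).$$
The first variation of $|a|^2$ is therefore $-2h^{-1}\operatorname{Im}(\bar\zeta\lambda q)$, and
$$\big|\nabla|a|^2\big|\leq2r^2\sqrt{\beta\alpha},\qquad \mathcal{A}|a|^2=-\frac{8\mu}h+O(r^2\alpha),\qquad\nabla|a|^2\cdot\nabla r^2=-\frac{4|\zeta|^2\mu}h+4|q|^2 .$$
This gives the formula for $|\nabla\beta|$. Finally,
$$\mathcal{A}\beta=\frac{\mathcal{A}|a|^2}{r^2}-\frac{2\nabla|a|^2\cdot\nabla r^2}{r^4}-\frac{|a|^2\mathcal{A}r^2}{r^4}+\frac{2|a|^2|\nabla r^2|^2}{r^6}.$$
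The terms containing $\mu$ add up to $-4\beta\mu/(hr^2)$. Those containing $|v_0|^2$ add up to $-8\beta^2|v_0|^2/r^2$. The cross term of $|\nabla r^2|^2$ contributes $O(\beta^{3/2}\sqrt{\alpha\kappa})$, and the rest is $O(\alpha)$. □

**Lemma 16.** *There is $\Psi$ as in Proposition 8(a) with $\Delta_v\Psi\geq\mathcal{E}$.*

*Proof.* The function $b=(|a|/r)^p$ is $C^2$ on $\Omega$. By (10) and the chain rule,
$$|\nabla b|\lesssim b\sqrt\kappa+\sqrt{b\alpha},\qquad|\mathcal{A}b|\lesssim b\kappa+\alpha,\qquad\mathcal{A}b\geq c\,b\kappa-C(\beta^2\kappa+\alpha). \tag{11}$$
In the last inequality, the positive term comes from $\frac p2(\frac p2-1)\beta^{p/2-2}|\nabla\beta|^2$. Also $-\mathcal{A}\beta\geq4\beta^2\kappa-C\alpha$. Take $\Psi_0=K_1-K_2\beta+K_3b$, choosing $K_3$, then $K_2$, then $K_1$ large. □

**Lemma 17.** *There are $m$ and $\beta_0$ as in Proposition 8(b). With $\bar w$ and $\bar\rho$ evaluated at $\eta(z)$,*
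$$h\bar w\kappa-C\mathcal{E}\leq\bar\rho\,\mathcal{G}_v\leq Ch\bar w\kappa+C\mathcal{E}. \tag{12}$$

*Proof.* For $\beta<1/2$, $S=\zeta(1+|a|^2/\zeta^2)^{1/2}$ is a continuous non-vanishing square root of $z\cdot z$, and hence holomorphic. Write $\sin((2n+1)\vartheta)=\sin\vartheta\cdot p_n(\sin^2\vartheta)$. On $[0,1]$, the polynomials $p_n$ and each of their derivatives grow polynomially in $n$. With $\tau=h^2/r^2$, the binomial series gives
$$\operatorname{Im}\frac{-1}S=\frac h{r^2}\,H_0(\beta,\tau),\qquad H_0=\frac1{1-\beta}\sum_{n\geq0}\binom{-1/2}{n}\Big(\frac\beta{1-\beta}\Big)^np_n\Big(\frac\tau{1-\beta}\Big).$$
The function $H_0$ is smooth on $\{0\leq\beta\leq\frac14,\ 0\leq\tau\leq1-\beta\}$, and equals $1$ when $\beta=0$.

Since $|\nabla h|\leq|v|$ and $|\mathcal{A}h^2|\lesssim|v|^2$, we have $|\nabla\tau|\lesssim\sqrt\kappa$ and $|\mathcal{A}\tau|\lesssim\kappa+\alpha$. Together with (10), this gives $|\nabla H_0|\lesssim\beta\sqrt\kappa+\sqrt\alpha$. We can therefore fix $\beta_0<1/8$ so that, for $\beta\leq2\beta_0$,
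$$\tfrac12\leq H_0\leq2,\qquad|\nabla\log(r^2/H_0)|^2\geq\kappa-C\alpha. \tag{13}$$
Let $H_1=1+\chi(\beta)(H_0-1)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,\beta_0]$ and to $0$ beyond $2\beta_0$. Put $m=hH_1/r^2$, so that $\eta=r^2\theta/H_1$.

By Lemma 15, $|\Delta_vm|\lesssim m(\kappa+\alpha)$. Moreover $\Delta_vm=0$ for $\beta<\beta_0$, while $\kappa\lesssim b\kappa$ for $\beta\geq\beta_0$. Thus $|\eta||\Delta_vm|\lesssim\mathcal{E}$. Taking $v=\theta$ in (13) shows that $\nabla_v\eta\neq0$ for $\beta<\beta_0$. Finally,
$$\bar\rho\,\mathcal{G}_v=h\bar w\big(|\nabla\log|\eta||^2+\alpha\big),$$
and (12) follows from (13) and the boundedness of $\bar w$. □

In view of Lemma 16 and (12), the next lemma completes the proof of Proposition 8.

**Lemma 18.** *There are continuous functions $\Phi^\pm$ with $|\Phi^\pm\mp W(x)|\lesssim h$ and*
$$\Delta_v\Phi^+\geq ch\bar w\kappa-C\mathcal{E},\qquad\Delta_v\Phi^-\geq-Ch\bar w\kappa-C\mathcal{E}.$$
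*There are also truncations $\Phi_R^+$ as in Proposition 8(d).*

*Proof.* **Decomposition.** Choose $\chi_1\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb{Z}}\chi_1(t-k)^4=1$. For $k\geq0$ put
$$W_k=W\,\chi_1(\log|x|-k)^4,\qquad g_k(\theta)=\int\frac{W_k(s\theta)}{s^2}\,ds,\qquad X_k(z)=e^{-2k}\int W_k(a+s\theta)\,ds .$$
By (2), $\|g_k\|_{C^2}\lesssim1$ and $|\nabla_\theta g_k|\lesssim\sqrt{g_k}$. By (A-2), $|D^2W_k|\lesssim e^{-k}$, and $(e^{-k}W_k)^{1/p}$ is $Ce^{-k}$-Lipschitz. Write $r_k=re^{-k}$. Comparing $a+s\theta$ with $s\theta$ gives
$$X_k\lesssim g_k+b\,r_k^p,\qquad g_k\lesssim X_k+b\,r_k^p. \tag{14}$$
Since $|\frac12\log|\eta|-\log r|<1$, we also have
$$\sum_{k:\,|\log r_k|\leq4}g_k\leq\bar w\leq\sum_{k:\,|\log r_k|\leq8}g_k. \tag{15}$$

**Extension along lines.** Following [4], put
$$U_k(z)=\frac1\pi\int\frac{W_k(x+sy)}{1+s^2}\,ds=\frac h\pi\int\frac{W_k(a+s\theta)}{|\zeta-s|^2}\,ds .$$
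Taking second differences in the first integral gives $|U_k-W_k(x)|\lesssim h$. For $v=v_1+iv_2$ with $v_1,v_2$ real, differentiation gives
$$\Delta_vU_k=\frac1{\pi h}\sum_{j=1}^2\int D^2W_k(a+s\theta)(v_j,v_j)\,ds .$$
The integral of $D^2W_k\,\theta$ along the line vanishes, so $|\Delta_vU_k|\lesssim h\alpha$. Since $|\zeta-s|$ is the distance from $z$ to $a+s\theta$,
$$U_k\gtrsim hX_k\min(1,r_k^{-2}),\quad\text{and the reverse inequality holds if }|\log r_k|\geq2. \tag{16}$$

**The function $\Phi^-$.** Let $\chi_2\geq0$ be smooth, equal to $1$ on $[-3,3]$, and supported in $(-4,4)$. Put $\Phi_k^-=-U_k$ for $|\log r_k|\leq2$, and elsewhere
$$\Phi_k^-=\max\{-U_k,\ -C_4h(g_k+b)\chi_2(\log r_k)\}.$$
By (14) and (16), for large $C_4$ this maximum equals $-U_k$ when $2\leq|\log r_k|\leq3$. It vanishes when $|\log r_k|\geq4$. By (9), (11), Lemma 15 and (P1),
$$\Delta_v\Phi_k^-\geq-Chg_k\kappa-C\mathcal{E}.$$
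Put $\Phi^-=\sum_k\Phi^-_k$. The supports have bounded overlap, so (15) gives the stated inequality.

**The function $\Phi^+$.** Let $\delta>0$ be small and $\Gamma\geq e^{10}$ be large. On the shell $\Gamma^{-1}\leq r_k\leq\Gamma$ put
$$Q_k=g_k+\Gamma^pb,\qquad V_k=U_k-\delta hQ_k/r_k .$$
By (14) and (16), $U_k\geq h(c_1g_k-Cb)$ for $|\log r_k|\leq8$. Fix $\delta=c_1e^{-8}/2$. On the shell, $X_k\leq CQ_k$ with $C$ independent of $\Gamma$. By (16) we can then fix $\Gamma$ so that $V_k\leq0$ for $r_k\leq2/\Gamma$ and for $r_k\geq\Gamma/2$. Let $\Phi_k^+=\max\{V_k,0\}$, extended by $0$ outside the shell.

By (9), (11) and Lemma 15,
$$r\mathcal{A}(Q_k/r)\leq-\tfrac12Q_k\kappa+C\sqrt{Q_k\alpha\kappa}+C(\alpha+b\kappa)\leq-\tfrac14Q_k\kappa+C(\alpha+b\kappa).$$
Hence $\Delta_vV_k\geq chg_k\kappa-C\mathcal{E}$ on the shell. So $\Delta_v\Phi_k^++C\mathcal{E}$ is a positive measure, and it dominates $chg_k\kappa$ on the open set $\{V_k>0\}$.

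Where $|\log r_k|\leq8$ and $V_k\leq0$, the choice of $\delta$ gives $g_k\lesssim b$, and so $hg_k\kappa\lesssim\mathcal{E}$. Consequently
$$\Delta_v\Phi_k^+\geq chg_k\kappa\,\mathbb{1}_{\{|\log r_k|\leq8\}}-C\mathcal{E}\,\mathbb{1}_{\{\Gamma^{-1}\leq r_k\leq\Gamma\}} .$$
Put $\Phi^+=\sum_k\Phi_k^+$ and use (15).

**Boundary values and truncation.** If $W_k(x)\neq0$ and $|\log r_k|\geq2$, then $h\gtrsim e^k\gtrsim W_k(x)$. With the bound on $U_k-W_k$, this shows that $|\Phi_k^\pm\mp W_k(x)|\lesssim h$ everywhere. At each point only a bounded number of these differences are non-zero, so $|\Phi^\pm\mp W(x)|\lesssim h$.

For Proposition 8(d), let $\Phi_R^+$ and $W^R$ be the sums of $\Phi_k^+$ and of $W_k$ over $k\leq\log R+8$. □
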